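# Iterated Empirical Risk Minimization with Measurable Feedback, with Applications to Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fixed number of empirical risk minimizations (ERMs) run in succession on one Gaussian mixture dataset of size $n\asymp d$, where each loss depends on the predictions of the earlier estimators. Cui and Lu (2026) characterized the test error for two stages and smooth losses, with error $\tilde O(n^{-1/4})$. Their hypotheses exclude the hard selection rules used in active learning. We allow an arbitrary Borel dependence on the earlier predictions, and nonsmooth convex losses. We prove that the predictions on any $m$ training samples are within $C\sqrt{m/n}$ in total variation of i.i.d. draws from an explicit law, and that Borel test metrics converge at the optimal rate $n^{-1/2}$. The constants depend on growth and non-degeneracy bounds, but on no modulus of continuity. This gives error formulas for multi-round active learning that are uniform over selection policies. For two rounds and the square loss, it also shows that a policy with at most four margin thresholds is optimal among all policies, up to $O(n^{-1/2})$.

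## 1 Introduction

Fix a dataset $\{x_i,y_i\}_{i\in[n]}$ with $x_i\in\mathbb R^d$, and fit $T$ linear models to it one after another, letting each loss depend on what the earlier models predicted:
$$\hat w_t=\arg\min_w\ \frac1n\sum_{i=1}^n\ell_t\big(\langle w,x_i\rangle;\langle\hat w_1,x_i\rangle,\dots,\langle\hat w_{t-1},x_i\rangle,y_i\big)+\frac{\lambda_t}2\|w\|^2 .$$
In common instances of these iterated ERMs, the feedback is discontinuous:

- Active learning and data pruning keep or drop a sample according to whether an earlier margin crosses a threshold.
- Self-training uses the sign of an earlier prediction as a label.
- Boosting reweights a sample according to whether it was misclassified.

For $n\asymp d$, a single stage is well understood (El Karoui, 2018; Thrampoulidis et al., 2015). With several stages, every loss term depends on the whole dataset. If the feedback is also discontinuous, a small change in one estimator can alter many later losses, which obstructs perturbative arguments.

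Cui and Lu (2026) treat $T=2$ by a nested leave-one-out argument. They need bounded derivatives up to order four, including derivatives in the earlier prediction, and a Lipschitz test metric. Celentano et al. (2025) give a finite-sample state evolution for Lipschitz first-order steps and smooth, strongly convex saddle steps. Zhang and Li (2026) analyze one specific discontinuous scheme, iterated linear programming for the binary perceptron, and prove convergence in probability of empirical laws. Takahashi (2022) studies self-training with the non-rigorous replica method.

Our **main technical contribution** is a characterization that requires *no regularity of the feedback beyond measurability*. It holds in total variation, for any fixed number of stages, and for losses such as the square and hinge losses. Its error is $O(n^{-1/2})$, and its equations contain no derivative with respect to earlier predictions.

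**Consequences for active learning —** Cui and Lu apply their formulas to hard margin selection and the misclassification error, mostly with the square loss. None of the three satisfies the hypotheses of their theorem. They also leave open the optimization of the selection policy. Our **main findings** are:

- **Hard selection.** The formulas are valid in that setting and extend to several rounds, with an error bound that does not depend on the policies.
- **Four thresholds suffice.** For two rounds and the square loss, optimizing over all policies reduces to placing at most four thresholds on the absolute margin.

Section 2 states the general theorem and Section 3 its applications. The proofs are in Appendices A–F.

## 2 High-dimensional asymptotics under measurable feedback

### 2.1 Setting

**Data distribution —** Let $\xi_1,\dots,\xi_n$ be i.i.d. variables in a standard Borel space, and let $a=a(\xi)\in\mathbb R^k$ be a Borel function. The covariates are
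$$x_i=(a(\xi_i),z_i),\qquad z_i\sim\mathcal N(0,I_{d-k}),$$
with the $z_i$ independent of each other and of the $\xi_i$. In the model of Cui and Lu, $x\sim\mathcal N(\mu_c,I_d)$ given a class $c$, and the label is a function of $\langle\beta,x\rangle$, $c$ and a noise $\epsilon$. To recover it, rotate so that the first $k$ coordinates span $\beta$ and the centroids, and take $\xi=(a,c,\epsilon)$.

**Iterated ERMs —** Dividing each loss by $\lambda_t$, we set
$$\hat w_t=\arg\min_w\ \frac1n\sum_{i=1}^n\ell_t(\langle w,x_i\rangle;\hat r_{<t,i},\xi_i)+\frac12\|w\|^2,\qquad \hat r_{t,i}=\langle\hat w_t,x_i\rangle .$$
Let $X$ be the data matrix, and let $\partial$ denote the subdifferential in the first argument. Optimality reads
$$\hat w_t=-X^\top\hat f_t/n,\qquad \hat f_{t,i}\in\partial\ell_t(\hat r_{t,i};\hat r_{<t,i},\xi_i).\tag{1}$$
If several vectors $\hat f_t$ qualify, we take the one of least norm. The *record* of sample $i$ is $\zeta_i=(\xi_i,(\hat r_{t,i},\hat f_{t,i})_{t\le T})$. Let $\hat B$ be the top $k\times T$ block of $[\hat w_1,\dots,\hat w_T]$, and $\hat Q$ the $T\times T$ Gram matrix of the remaining block.

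**Assumption 2.1.** There are numbers $K\ge1$ and $\delta$, and a Borel function $\eta(\xi)\ge0$, such that:

- (A1) Each $\ell_t(r;r_{<t},\xi)$ is real-valued, Borel, and convex in $r$. Its subgradients satisfy $|f|\le K(|r|+\|r_{<t}\|)+\eta(\xi)$.
- (A2) $\mathbb E\exp((\|a\|^2+\eta^2)/K^2)\le2$.
- (A3) $k,T\le K$, $\ 1/K\le\delta\le K$, and $|d/n-\delta|\le K/\sqrt n$.

The losses may depend on $n$. From now on, $c$ and $C$ denote positive constants depending only on $K$. We write $W=O_{\rm sg}(n^{-1/2})$ if $\mathbb P(|W|>s/\sqrt n)\le Ce^{-cs^2}$ for all $0\le s\le\sqrt n$.

### 2.2 Precise asymptotics in total variation

Let $B=[b_1,\dots,b_T]\in\mathbb R^{k\times T}$. Let $Q$ be a positive definite $T\times T$ matrix, and let $\Gamma$ be lower triangular with positive diagonal. Draw $\mathsf h\sim\mathcal N(0,Q)$ independently of $\xi$, and define $\mathsf r,\mathsf f\in\mathbb R^T$ by
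$$\mathsf r+\Gamma\mathsf f=B^\top a+\mathsf h,\qquad \mathsf f_t\in\partial\ell_t(\mathsf r_t;\mathsf r_{<t},\xi).\tag{2}$$
This is solved one stage at a time:
$$\mathsf r_t=\mathrm{prox}_{\Gamma_{tt}\ell_t(\cdot;\mathsf r_{<t},\xi)}\Big(\langle b_t,a\rangle+\mathsf h_t-\sum_{s<t}\Gamma_{ts}\mathsf f_s\Big).$$
We call $(B,Q,\Gamma)$ a *regular solution* if
$$B=-\mathbb E[a\mathsf f^\top],\qquad B^\top B+Q=-\mathbb E[\mathsf r\mathsf f^\top],\qquad \Gamma\,\mathbb E[\mathsf f\mathsf f^\top]\,\Gamma^\top=\delta Q .\tag{3}$$
We then write $\mu$ for the law of $(\xi,(\mathsf r_t,\mathsf f_t)_{t\le T})$.

**Theorem 2.2.** *Under Assumption 2.1, suppose that (3) has a regular solution with $Q\succeq I/K$. Then it is the only regular solution, and the following hold.*

*(i) Let $L$ be Borel, with $|L(r,\xi)|\le K(1+\|r\|)^K\bar L(\xi)$ and $\mathbb E\bar L^4\le1$. For a fresh sample $(x,\xi)$, let $\mathcal E_{\rm gen}=\mathbb E_{x,\xi}L\big((\langle\hat w_t,x\rangle)_{t\le T},\xi\big)$. Then*
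$$\mathcal E_{\rm gen}=\mathbb E\,L(B^\top a+\mathsf h,\xi)+O_{\rm sg}(n^{-1/2}),$$
*and the error is also at most $C/\sqrt n$ in $L_1$.*

*(ii) For every Borel $\Psi$ with $\mathbb E_\mu e^{|\Psi|}\le2$, we have $\frac1n\sum_i\Psi(\zeta_i)=\mathbb E_\mu\Psi+O_{\rm sg}(n^{-1/2})$. Moreover $\|\hat B-B\|+\|\hat Q-Q\|=O_{\rm sg}(n^{-1/2})$.*

*(iii) For every $m\le n$,*
$$d_{\rm TV}\big(\mathrm{Law}(\zeta_1,\dots,\zeta_m),\ \mu^{\otimes m}\big)\le C\sqrt{m/n}.$$

*(iv) For every $m\le cn$ and every Borel set $E$,*
$$\mathbb P\big((\zeta_1,\dots,\zeta_m)\in E\big)\le C\,\mu^{\otimes m}(E)^c+Ce^{-cn}.$$

Part (iv) implies the others. It says that on a block of linear size, any event that is rare for independent records is also rare for the true ones.

For the usual losses, a regular solution can fail to exist only for a trivial reason.

**Proposition 2.3.** *Under Assumption 2.1, suppose that all points of non-differentiability of the losses in $r$ lie in a fixed countable set $\mathcal Z$, with $\mathbb P(\langle b,a\rangle\in\mathcal Z)=0$ for every $b$. Suppose the first $t-1$ stages have a regular solution with $Q\succeq I/K$. Then one of the following holds:*

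- *the first $t$ stages have a regular solution;*
- *there is a deterministic $\omega\in\mathbb R^{t-1}$ such that $\hat w_t=\sum_{s<t}\omega_s\hat w_s$ with probability at least $1-Ce^{-cn}$.*

The hypothesis holds for all losses differentiable in $r$, with $\mathcal Z=\emptyset$. It also holds for the hinge loss on Gaussian mixtures, with $\mathcal Z=\{\pm1\}$. A stage of the second kind can be deleted, by substituting $r_t=\omega^\top r_{<t}$ in the later losses and in $L$. Hence, when such losses, the law of $\xi$ and $\delta$ are fixed, the test error is characterized at rate $n^{-1/2}$ with no non-degeneracy assumption.

The proof conditions on earlier stages, following Bolthausen (2014) and Celentano et al. (2025). Conditioning on an optimizer tilts the Gaussian law by a Jacobian determinant, a fact that Zhang and Li (2026) use for linear programs. We bound the density of each new stage by a Kac–Rice computation. Maillard et al. (2020) and Asgari et al. (2025) developed this approach for one ERM on the exponential scale, and Panahi (2026) treats training dynamics as zeros of Gaussian processes. We need the density up to a constant factor. Comparing densities, rather than distances between vectors, is what allows arbitrary Borel feedback.

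### 2.3 Special cases

**Two smooth stages —** Take $T=2$, with the losses $\ell_0/\lambda_0$ and $\ell/\lambda$ of Cui and Lu. Their auxiliary parameters are $V_0=\Gamma_{11}/\lambda_0$, $V=\Gamma_{22}/\lambda$ and $\chi=-\Gamma_{21}/\lambda_0$. The first two equations in (3) give their overlap equations. Gaussian integration by parts turns the third into $\Gamma(I+\mathbb E[\partial\mathsf f/\partial\mathsf h])=\delta I$, which gives their equations for $V_0,V,\chi$. The form (3) remains meaningful when this derivative does not exist. Their result is more general in one respect: it lets the bounds on the losses and on $L$ grow polylogarithmically, whereas we do not track the dependence on $K$.

**Optimality of the rate —** Take $k=0$, $T=1$, $\ell_1=-r$ and $L=r^2$. Then $n\mathcal E_{\rm gen}\sim\chi^2_d$, so $\mathcal E_{\rm gen}$ fluctuates at order $n^{-1/2}$.

**Need for non-degeneracy —** Losses that depend on $n$ do require a condition such as $Q\succeq I/K$. Take $k=0$, $\xi\sim\mathrm{Bernoulli}(1/n)$, $\ell_1=-\xi r$ and $\ell_2=-r\mathbf 1\{r_1=0\}$. With probability tending to $1/e$, all $\xi_i$ vanish and $\|\hat w_2\|^2$ is close to $\delta$. Otherwise $\hat w_2=0$ almost surely. There is no deterministic limit.

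## 3 Applications to active learning

### 3.1 Setting

Let $x\sim\mathcal N(0,I_d)$, $\|\beta\|=1$, $a=\langle\beta,x\rangle$ and $y=\mathrm{sign}(a)$. Let $s_t\in\{0,1\}$ indicate that a sample has been labeled by round $t$, with $s_0=0$. The first round is random: $s_1$ is an independent Bernoulli variable, and $\xi=(a,s_1)$. Later rounds use Borel policies $\pi_t$ with values in $\{0,1\}$:
$$s_t=s_{t-1}+(1-s_{t-1})\,\pi_t(r_{<t}).$$
Each round trains on all labels acquired so far, so $\ell_t=s_t\,\tilde\ell_t(r,y)/\lambda_t$. Here $\tilde\ell_t$ is the square loss $\frac12(r-y)^2$ or the logistic loss. The *budget* of round $t$ is $\psi_t=\mathbb E_\mu[s_t-s_{t-1}]$, which involves only the solution for the first $t-1$ stages. The test error $\mathcal E_{\rm gen}$ is the misclassification probability of $\hat w_T$.

### 3.2 Related works in active learning

Sorscher et al. (2022), Kolossov et al. (2023) and Dohmatob et al. (2025) analyze selection by a classifier that is independent of the pool. In the last of these, the policy affects ridge regression through four scalar integrals, and the same reduction reappears in Appendix F.3. Cui and Lu (2026) introduce the two-round version of the setting above. They observe that mixing small and large margins can beat either choice alone. For online active learning, Cui et al. (2026) find optimal rules that select small or intermediate margins.

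### 3.3 Hard selection over several rounds

**Corollary 3.1.** *Assume (A3), and let $\lambda_t\in[1/K,K]$ and $\psi_t\ge1/K$ for all $t$. Then (3) has a regular solution with $Q\succeq cI$, and*
$$\mathcal E_{\rm gen}=\mathbb P\big(\mathrm{sign}(b_Ta+\mathsf h_T)\ne\mathrm{sign}(a)\big)+O_{\rm sg}(n^{-1/2}),$$
*with $L_1$ error at most $C/\sqrt n$. The fraction of the pool labeled in round $t$ is $\psi_t+O_{\rm sg}(n^{-1/2})$. The constants do not depend on the policies.*

### 3.4 On the optimal selection policy

Take $T=2$, with the square loss in the second round. Fix $\delta,\lambda_1,\lambda_2,\psi_1,\psi_2$ as in Corollary 3.1, with $\psi_1+\psi_2\le1$. Let $\mathcal P$ be the set of all Borel policies $\pi:\mathbb R\to\{0,1\}$ with budget $\psi_2$. Let $\mathcal P_4\subset\mathcal P$ consist of those that depend only on $|r|$ and switch value at no more than four points of $(0,\infty)$.

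**Theorem 3.2.** *For every $\pi\in\mathcal P$, some policy in $\mathcal P_4$ has the same solution $(B,Q,\Gamma)$. Moreover, there is a policy $\pi^\star\in\mathcal P_4$, independent of $n$, such that*
$$\mathbb E\,\mathcal E_{\rm gen}(\pi^\star)\le\inf_{\pi\in\mathcal P}\mathbb E\,\mathcal E_{\rm gen}(\pi)+C/\sqrt n .$$

The budget removes one degree of freedom. For the square loss, the functional optimization posed by Cui and Lu is therefore a search over three real parameters, together with the value of the policy near zero. The infimum is taken at finite $n$, so it includes policies that oscillate on scales shrinking with $n$. This is where uniformity over Borel policies is needed.

## 4 Conclusions

On Gaussian mixture data, the asymptotic description of iterated ERM needs convexity in the current prediction and only measurability in the earlier ones. It holds in total variation and at the optimal rate. We have not treated a growing number of stages, non-Gaussian data, or thresholds chosen as empirical quantiles.

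## References

- K. Asgari, A. Montanari, B. Saeed (2025). Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953.
- P. C. Bellec, T. Koriyama (2023). Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.
- E. Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.
- M. Celentano, C. Cheng, A. Pananjady, K. A. Verchand (2025). State evolution beyond first-order methods I. arXiv:2507.19611.
- H. Cui, Y. M. Lu (2026). Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031.
- H. Cui, F. Mignacco, F. Mori (2026). Towards optimal selection schedules for online active learning. arXiv:2610.23477.
- E. Dohmatob, M. Pezeshki, R. Askari-Hemmat (2025). Why less is more (sometimes): A theory of data curation. arXiv:2511.03492.
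- N. El Karoui (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields* 170.
- L. C. Evans, R. F. Gariepy (1992). *Measure Theory and Fine Properties of Functions.* CRC Press.
- S. Karlin, W. J. Studden (1966). *Tchebycheff Systems.* Interscience.
- G. Kolossov, A. Montanari, P. Tandon (2023). Towards a statistical theory of data selection under weak supervision. arXiv:2309.14563.
- A. Maillard, G. Ben Arous, G. Biroli (2020). Landscape complexity for the empirical risk of generalized linear models. *MSML*.
- A. Panahi (2026). A Gaussian comparison theorem for training dynamics in machine learning. arXiv:2603.09310.
- R. Ramer (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15.
- B. Sorscher, R. Geirhos, S. Shekhar, S. Ganguli, A. Morcos (2022). Beyond neural scaling laws: beating power law scaling via data pruning. *NeurIPS*.
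- T. Takahashi (2022). The role of pseudo-labels in self-training linear classifiers on high-dimensional Gaussian mixture data. arXiv:2205.07739.
- C. Thrampoulidis, S. Oymak, B. Hassibi (2015). Regularized linear regression: A precise analysis of the estimation error. *COLT*.
- J. Zhang, S. Li (2026). State evolution and universality of iterated linear programs for the binary perceptron. arXiv:2611.04294.

## A Notations and preliminaries

We write $\langle u,v\rangle_n=u^\top v/n$, and $|u|_n$ for the associated norm. The density of $\mathcal N(0,\sigma^2I)$ on the space at hand is $\varphi_\sigma$, and $\varphi=\varphi_1$. All probability bounds are trivial for bounded $n$, so we assume $n\ge C$. Besides standard concentration inequalities, we use two results.

*Area formula* (Evans and Gariepy, 1992). If $\Phi:\mathbb R^N\to\mathbb R^N$ is Lipschitz and $h\ge0$ is Borel, then $\int h\,|\det\nabla\Phi|\,dy=\int\sum_{y\in\Phi^{-1}(w)}h(y)\,dw$.

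*Gordon's inequality* (in the form of Thrampoulidis et al., 2015). Let $\mathcal C\subset\mathbb R^N$ be compact. Let $Z\in\mathbb R^{N\times q}$, $g\in\mathbb R^N$ and $g'\in\mathbb R^q$ have independent standard Gaussian entries. Then for all $x$,
$$\mathbb P\Big(\min_{\phi\in\mathcal C}\|Z^\top\phi\|<x\Big)\le2\,\mathbb P\Big(\min_{\phi\in\mathcal C}\big\{\|g'\|\|\phi\|-g^\top\phi\big\}\le x\Big).$$

### A.1 The equations, one stage at a time

For a regular solution, let $Q=HH^\top$ be the Cholesky factorization. Write $\mathsf h=H\mathsf g$ with $\mathsf g$ standard Gaussian, and set
$$\mathsf e=\delta^{-1/2}H^{-1}\Gamma\mathsf f,\qquad \mathsf o=\mathsf g-\sqrt\delta\,\mathsf e,\qquad\text{so that}\qquad \mathsf r=B^\top a+H\mathsf o .$$
By triangularity, a regular solution restricts to one for the first $t$ stages. We call the corresponding law $\mu_t$, and $\mu_0$ is the law of $\xi$. In $L^2(\xi,\mathsf g_{\le t})$, let $\Pi_*$ be the projection orthogonal to $\mathsf f_1,\dots,\mathsf f_{t-1}$. Let $\bar a=(a,\mathsf o_{<t})$.

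**Lemma A.1.** *The regular extensions to stage $t$ of a regular solution for $t-1$ stages correspond to triples $(\mathsf r_t,\mathsf f_t,\sigma)$ with $\mathsf f_t\in\partial\ell_t(\mathsf r_t;\mathsf r_{<t},\xi)$, $\sigma>0$, $\kappa:=\|\Pi_*\mathsf f_t\|_{L^2}>0$, and*
$$\mathsf r_t+\bar a^\top\mathbb E[\bar a\mathsf f_t]=\sigma\big(\mathsf g_t-\sqrt\delta\,\Pi_*\mathsf f_t/\kappa\big),\qquad \sigma=\sqrt\delta\,\kappa-\mathbb E[\mathsf g_t\mathsf f_t].\tag{4}$$
*Here $\sigma=H_{tt}$ and $\gamma:=\Gamma_{tt}=\sqrt\delta\,\sigma/\kappa$. If $\mathrm{prox}'$ denotes the derivative of the proximal map that defines $\mathsf r_t$, then*
$$\mathbb E[1-\mathrm{prox}']=\delta-\gamma.\tag{5}$$

*Proof.* The third equation of (3) says that $\mathsf e$ is the Gram–Schmidt orthonormalization of $\mathsf f$. Thus $\mathsf e_t=\Pi_*\mathsf f_t/\kappa$, and comparing coefficients of $\mathsf f_t$ gives $\Gamma_{tt}\kappa=\sqrt\delta H_{tt}$. Given the first equation, the second says that $H_{ts}=-\mathbb E[\mathsf o_s\mathsf f_t]$ for all $s,t$. This is automatic for $s>t$, and for $s\le t$ it gives (4). Conversely, given a triple, define $b_t$ and $H_{ts}$ by these formulas, and define $\Gamma$ by $\Gamma\mathsf f=\sqrt\delta H\mathsf e$. Then (2) and (3) hold.

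Stein's lemma gives $\mathbb E[\mathsf g_t\mathsf f_t]=(\sigma/\gamma)\mathbb E[1-\mathrm{prox}']$. Inserting this in (4) proves (5). ∎

**Lemma A.2.** *Every regular solution has $\|B\|,\|Q\|,\mathbb E\|\mathsf r\|^2,\mathbb E\|\mathsf f\|^2\le C$. If $Q\succeq I/K$, then also $\mathbb E[\mathsf f\mathsf f^\top]\succeq cI$, $\ \|\Gamma\|+\|\Gamma^{-1}\|\le C$, and $\|\mathsf r\|+\|\mathsf f\|\le C(\|a\|+\eta+\|\mathsf g\|)$.*

*Proof.* Let $m_t^2=\|b_t\|^2+Q_{tt}$. From $\mathsf r=B^\top a+H\mathsf o$ we get $\|\mathsf r_t\|_{L^2}\le Cm_t$. For a subgradient $f^0$ at $0$, monotonicity gives $\mathsf r_t\mathsf f_t\ge\mathsf r_tf^0$. Hence
$$m_t^2=-\mathbb E[\mathsf r_t\mathsf f_t]\le Cm_t\big(1+\|\mathsf r_{<t}\|_{L^2}\big).$$
Induction and (A1) give the first claim.

For a unit vector $v$, we have $1/K\le-\mathbb E[(v^\top\mathsf r)(v^\top\mathsf f)]\le C\|v^\top\mathsf f\|_{L^2}$. The third equation of (3) then bounds $\Gamma$ and $\Gamma^{-1}$. The pointwise bound follows by induction from (A1) and $|\mathrm{prox}_{\gamma\ell}(x)|\le|x|+\gamma|f^0|$. ∎

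### A.2 Histories

Fix a stage $t$. A *history* $Y$ of depth $t-1$ is a list of $n$ records with $t-1$ stages each. Let $A,R,F$ be the matrices with rows $a(\xi_i)$, $r_{<t,i}$, $f_{<t,i}$. For $r\in\mathbb R^n$, put $\ell(r)=\sum_i\ell_t(r_i;r_{<t,i},\xi_i)$. With $\mathcal K=XX^\top/n$, condition (1) becomes
$$f\in\partial\ell(r),\qquad r+\mathcal Kf=0.\tag{6}$$
So the next stage is a measurable function of $(Y,\mathcal K)$. For $f^0\in\partial\ell(0)$, we have $|r|_n^2\le-\|\mathcal K\|\langle r,f\rangle_n$ and $-\langle r,f\rangle_n\le-\langle r,f^0\rangle_n$. Therefore
$$|r|_n\le\|\mathcal K\|\,|f^0|_n,\qquad -\langle r,f\rangle_n\le\|\mathcal K\|\,|f^0|_n^2 .\tag{7}$$

Set $B_Y=-A^\top F/n$, $U=R-AB_Y$ and $Q_Y=-U^\top F/n$. Call $Y$ *admissible* if $Q_Y$ is symmetric positive definite; histories of depth zero are admissible. For admissible $Y$, define
$$\mathcal K_0=(AA^\top+UQ_Y^{-1}U^\top)/n,\qquad S=\ker F^\top,$$
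and let $\Pi$ be the projection onto $S$. Let $\nu_Y$ be the law of $\mathcal K_0+ZZ^\top/n$, where $Z$ has $q=d-k-t+1$ independent standard Gaussian columns in $S$. This law will stand in for the conditional law of $\mathcal K$ given $Y$.

Write $\mathcal K_0=\bar A\bar A^\top/n$, and define a finite convex function on $S$ by
$$\Lambda(u)=\min_b\big\{\ell(u+\bar Ab)+\tfrac n2\|b\|^2\big\}.$$

**Lemma A.3.** *Let $Y$ be admissible, and let $\mathcal M=\{(r,f):f\in\partial\ell(r),\ r+\mathcal K_0f\in S\}$.*

*(a) The map $(r,f)\mapsto(u,\phi)=(r+\mathcal K_0f,\Pi f)$ is a bijection from $\mathcal M$ onto the graph of $\partial\Lambda$. If $\mathcal K=\mathcal K_0+\mathcal W$ with $\mathcal W=\Pi\mathcal W\Pi$, then (6) is equivalent to $(r,f)\in\mathcal M$ and $u+\mathcal W\phi=0$.*

*(b) Let $(r,f)\in\mathcal M$ satisfy $\bar\sigma^2:=-\langle u,\phi\rangle_n>0$. Then the extended history $Y'=(Y,r,f)$ is admissible, with $S'=S\cap\phi^\perp$ and $\mathcal K_0'=\mathcal K_0+uu^\top/(n\bar\sigma^2)$.*

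*Proof.* (a) The formula for $\Lambda$ makes sense on all of $\mathbb R^n$. There, its subgradients at $u$ are the vectors $f\in\partial\ell(u+\bar Ab)$ with $b=-\bar A^\top f/n$, that is, $f\in\partial\ell(u-\mathcal K_0f)$. Restriction to $S$ projects subgradients by $\Pi$. So the image of $\mathcal M$ is the graph of $\partial\Lambda$.

If two pairs have the same image, their $f$-components differ by some $F\omega$. Monotonicity gives
$$0\ge\langle\mathcal K_0F\omega,F\omega\rangle_n=\omega^\top(B_Y^\top B_Y+Q_Y)\omega,$$
so $\omega=0$. The last claim of (a) is immediate.

(b) Let $\omega=-Q_Y^{-1}U^\top f/n$ and $P=\begin{pmatrix}I&\omega\\0&1\end{pmatrix}$. The new column of $U$ is $r+AA^\top f/n=u+U\omega$, so $U'=[U,u]P$. Using $F^\top u=0$, we get $Q_{Y'}=P^\top\mathrm{diag}(Q_Y,\bar\sigma^2)P$. The claims follow. ∎

## B A density bound for one stage

In this appendix, $S$ is a Euclidean space of dimension $N\le n$, and $\Lambda:S\to\mathbb R$ is any convex function. Let $\mathcal W=ZZ^\top/n$, where $Z$ has $q\in[n/K_1,K_1n]$ independent standard Gaussian columns in $S$. Constants depend only on $K_1$. Let $(\hat u,\hat\phi)$ be a measurable solution of $\phi\in\partial\Lambda(u)$, $u+\mathcal W\phi=0$. Define
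$$\mathcal D=\{(u,\phi):|u|_n<K_1,\ |\phi|_n<K_1,\ \langle u,\phi\rangle_n<-K_1^{-2}\},$$
$$\bar\sigma=\sqrt{-\langle u,\phi\rangle_n},\qquad\bar\gamma=\sqrt{q/n}\ \bar\sigma/|\phi|_n .$$
On $\mathcal D$, the quantities $\bar\sigma$, $\bar\gamma$ and $|\phi|_n$ lie in $[c,C]$. Let $\nu_{u,\phi}$ be the law of $(uu^\top/\bar\sigma^2+\tilde Z\tilde Z^\top)/n$, where $\tilde Z$ has $q-1$ independent standard Gaussian columns in $S\cap\phi^\perp$.

Let $\theta=(\sigma,\gamma)$ range over the grid $\{e^{j/\sqrt n}:j\in\mathbb Z\}^2$. Let $\mathcal D_\theta$ be the part of $\mathcal D$ where $|\log(\bar\sigma/\sigma)|$ and $|\log(\bar\gamma/\gamma)|$ are at most $n^{-1/2}$. For a standard Gaussian vector $g_S$ in $S$, let $(u^\theta,\phi^\theta)$ be the unique pair with $\phi^\theta\in\partial\Lambda(u^\theta)$ and $u^\theta+\gamma\phi^\theta=\sigma g_S$.

**Lemma B.1.** *For every Borel set $E$ of triples $(u,\phi,\mathcal W)$, with sections $E_{u,\phi}$,*
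$$\mathbb P\big((\hat u,\hat\phi)\in\mathcal D,\ (\hat u,\hat\phi,\mathcal W)\in E\big)\le C\sum_\theta\mathbb E\Big[\mathbf 1_{\mathcal D_\theta}(u^\theta,\phi^\theta)\ \nu_{u^\theta,\phi^\theta}(E_{u^\theta,\phi^\theta})^{1/2}\Big].$$

*Proof.* **Step 1: fixed $\phi$.** Let $e=\phi/\|\phi\|$, and write $Z^\top e=\chi\omega$ with $\|\omega\|=1$ and $\chi^2\sim\chi^2_q$. Then $Z\omega=\chi e+g^\perp$, where $g^\perp$ is standard Gaussian in $S\cap e^\perp$. Given $\omega$, the variables $\chi$, $g^\perp$ and $Z(I-\omega\omega^\top)$ are independent.

The vector $u=-\mathcal W\phi$ satisfies $\bar\sigma=\|\phi\|\chi/n$, $\ \bar\gamma=\sqrt q\,\chi/n$ and $u=-\bar\sigma Z\omega$. So the conditional law of $\mathcal W$ given $u$ is $\nu_{u,\phi}$. To obtain the density of $u$, multiply the density of $u^\top e=-\|\phi\|\chi^2/n$ by the conditional density of $-\bar\sigma g^\perp$. With $\Gamma_{\rm Eul}$ denoting Euler's function, this gives
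$$p_\phi(u)=\frac{\sqrt{2\pi}\,\chi^{q-1}}{2^{q/2}\,\Gamma_{\rm Eul}(q/2)}\,\varphi_{\bar\sigma}(u)\le C\Big(\frac{n\bar\gamma}q\Big)^qe^{q/2}\varphi_{\bar\sigma}(u).\tag{8}$$
The inequality holds on $\mathcal D$, by Stirling's formula.

**Step 2: a Kac–Rice inequality.** We first check uniqueness. The function
$$Z\mapsto\min_v\big\{\Lambda(Zv)+\tfrac n2\|v\|^2\big\}=\max_\phi\big\{-\Lambda^*(\phi)-\|Z^\top\phi\|^2/(2n)\big\}$$
is locally Lipschitz, hence differentiable almost everywhere. Every solution $\phi$ attains the maximum, and $v=-Z^\top\phi/n$ is the unique minimizer. At a point of differentiability, the gradient therefore equals $\phi v^\top$. So almost surely, either the solution is unique, or $v=0$. In the latter case $\hat u=0$, and the solution lies outside $\mathcal D$.

Parametrize the graph of $\partial\Lambda$ by $u(y)=\mathrm{prox}_\Lambda(y)$ and $\phi(y)=y-u(y)$. For almost every $y$, the derivative $G=\nabla u(y)$ is symmetric with spectrum in $[0,1]$. The Lipschitz map $\Phi(y)=u(y)+\mathcal W\phi(y)$ vanishes at $\hat y=\hat u+\hat\phi$, and its Jacobian determinant is
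$$J=\det\big(G+\mathcal W(I-G)\big).$$
The equation $\Phi(y)=w$ is the optimality condition for $\min_v\{\Lambda(w+Zv)+\frac n2\|v\|^2\}$. Hence $\Phi$ is onto, and preimages of bounded sets are bounded. When $\hat y$ is the only zero, the solutions of $\Phi(y)=w$ thus tend to $\hat y$ as $w\to0$.

Let $h(y,\mathcal W)\ge0$ be continuous, with compact support inside $\{(u(y),\phi(y))\in\mathcal D\}$. Let $k_\epsilon$ be the uniform density on the ball of radius $\epsilon$. The area formula, Fatou's lemma and Step 1 give
$$\mathbb E\,h(\hat y,\mathcal W)\le\liminf_{\epsilon\to0}\int\mathbb E\big[k_\epsilon(\Phi(y))\,|J|\,h\big]dy=\liminf_{\epsilon\to0}\iint k_\epsilon(w)\,p_\phi(u-w)\,\nu_{u-w,\phi}\big[|J|h\big]\,dw\,dy .$$
The factor multiplying $k_\epsilon$ is uniformly bounded for small $w$, and continuous in $w$ for fixed $y$. By dominated convergence,
$$\mathbb E\,h(\hat y,\mathcal W)\le\int p_\phi(u)\,\nu_{u,\phi}\big[|J|h\big]\,dy .$$
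This is an inequality between Radon measures, so it extends to Borel sets. By Cauchy–Schwarz, the probability in the lemma is at most
$$\int\mathbf 1_{\mathcal D}(u,\phi)\,p_\phi(u)\,\|J\|_{L^2(\nu_{u,\phi})}\,\nu_{u,\phi}(E_{u,\phi})^{1/2}\,dy.\tag{9}$$

**Step 3: the Jacobian.** In an eigenbasis of $G$,
$$J=\sum_{I\subset[N]}\det\mathcal W_{II}\prod_{i\in I}(1-G_{ii})\prod_{i\notin I}G_{ii}.$$
The compression of $\tilde Z\tilde Z^\top$ to an $m$-dimensional subspace is a Wishart matrix with covariance at most the identity. Its determinant vanishes if $m\ge q$. Otherwise it is stochastically dominated by a product of independent variables $\chi^2_{q-1},\dots,\chi^2_{q-m}$. Since $\|\chi^2_j\|_{L^2}\le j+1$, its $L^2$ norm is at most $(q)_m=q(q-1)\cdots(q-m+1)$.

Now use the identity $\det(W+xx^\top)=\det W+\|x\|^2\det(W|_{x^\perp})$, where $W|_{x^\perp}$ is the compression to $x^\perp$. For $|I|=m\ge1$, it gives
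$$n^m\|\det\mathcal W_{II}\|_{L^2}\le(q)_m+Cn\,(q)_{m-1}.$$
Let $\gamma\in[c,C]$ and $x=n\gamma$. Stirling's formula and the Poisson bound $x^j/j!\le Ce^x/\sqrt x$ give, for $m\le q$,
$$(q)_m=x^m\,\frac{q!}{x^q}\,\frac{x^{q-m}}{(q-m)!}\le Cx^m\Big(\frac q{ex}\Big)^qe^x .$$
Summing over $I$ with Minkowski's inequality, we obtain
$$\|J\|_{L^2}\le C\Big(\frac q{en\gamma}\Big)^qe^{n\gamma}\det\big(G+\gamma(I-G)\big).\tag{10}$$

**Step 4: cancellation.** Let $\varrho=\gamma^2/\bar\gamma^2$. Expanding the square gives $\varphi_{\bar\sigma}(u)=\varphi_{\bar\sigma}(u+\gamma\phi)\,e^{-n\gamma+q\varrho/2}$. Together with (8) and (10), this yields
$$p_\phi(u)\|J\|_{L^2}\le C\,e^{\frac q2(\varrho-1-\log\varrho)}\,\varphi_{\bar\sigma}(u+\gamma\phi)\det\big(G+\gamma(I-G)\big).$$
Choose $\gamma$ to be a grid value adjacent to $\bar\gamma$. The exponential factor is then at most $C$.

As a function of $\sigma^{-2}$, $\log\varphi_\sigma$ has second derivative $-N\sigma^4/2$. Between consecutive grid values $\sigma_-\le\bar\sigma\le\sigma_+$, it therefore exceeds its chord by at most $C$. So $\varphi_{\bar\sigma}\le C(\varphi_{\sigma_-}+\varphi_{\sigma_+})$, and
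$$\mathbf 1_{\mathcal D}\,p_\phi(u)\|J\|_{L^2}\le C\sum_\theta\mathbf 1_{\mathcal D_\theta}\,\varphi_\sigma(u+\gamma\phi)\det\big(G+\gamma(I-G)\big).$$
The map $y\mapsto u(y)+\gamma\phi(y)$ is a Lipschitz bijection of $S$, with derivative $G+\gamma(I-G)$. Inserting the last bound in (9) and changing variables proves the lemma. ∎

## C Concentration of the summary statistics

In Appendices C–E, we assume the hypotheses of Theorem 2.2. Fix $t$. Let $\sigma_*,\gamma_*,\kappa_*$ be the values in Lemma A.1, which lie in $[c,C]$ by Lemma A.2, and let $\theta_*=(\sigma_*,\gamma_*)$.

### C.1 A reference pair

Let $\Sigma$ be the second-moment matrix of $(a,\eta,\mathsf r_{\le t},\mathsf f_{\le t},\mathsf g_t)$. By (4),
$$\mathsf r_t+\gamma_*\mathsf f_t-\sigma_*\mathsf g_t=-\bar a^\top\mathbb E[\bar a\mathsf f_t]+\gamma_*(I-\Pi_*)\mathsf f_t=:(a,\mathsf r_{<t},\mathsf f_{<t})^\top\vartheta(\Sigma).$$
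To define the function $\vartheta$, substitute $\mathsf o=H^{-1}(\mathsf r-B^\top a)$, and express $B$ and $Q$ by the first two equations of (3). This makes $\vartheta$ a rational function of the second moments. Only leading blocks of $Q$ and $\mathbb E[\mathsf f\mathsf f^\top]$ are inverted, so $\vartheta$ is $C$-Lipschitz within distance $c$ of $\Sigma$.

Let $Y$ be an admissible history of depth $t-1$, let $M=[A,R,F]$, and let $g\sim\mathcal N(0,I_n)$. Define the *reference pair* $(r^*,f^*)$ by
$$f^*\in\partial\ell(r^*),\qquad r^*+\gamma_*f^*=\sigma_*g+M\vartheta(\Sigma).\tag{11}$$
This equation decouples across samples. It turns a record of law $\mu_{t-1}$ into one of law $\mu_t$. Let $\hat\Sigma$ be the empirical version of $\Sigma$ computed from $(Y,r^*,f^*,g)$, and set
$$\varepsilon=\|\hat\Sigma-\Sigma\|+n^{-1/2}.$$

Call $Y$ *good* if the block of $\hat\Sigma-\Sigma$ that involves only $Y$ has norm at most a small constant $c_0$. For good $Y$, we have $\|M\|\le C\sqrt n$, $Q_Y\succeq cI$, $F^\top F\succeq cnI$ and $\|\mathcal K_0\|\le C$. Also $\langle\mathcal K_0F\omega,F\omega\rangle_n\ge\omega^\top Q_Y\omega\ge c|F\omega|_n^2$. Writing $f=F\omega+\Pi f$, we deduce that
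$$|f|_n^2\le C\big(\langle\mathcal K_0f,f\rangle_n+|\Pi f|_n^2\big)\qquad\text{for all }f\in\mathbb R^n.\tag{12}$$

The empirical version of (4), for a triple $(r,f,\sigma)$ with $\kappa=|\Pi f|_n$ and $e=\Pi f/\kappa$, is
$$\big|r+\mathcal K_0f-\sigma(\Pi g-\sqrt\delta\,e)\big|_n\le C\varepsilon,\qquad\big|\sigma-\kappa(\sqrt\delta-\langle g,e\rangle_n)\big|\le C\varepsilon.\tag{13}$$
If $\varepsilon\le c_0$, then $(r^*,f^*,\sigma_*)$ satisfies (13). Indeed, $-\mathcal K_0f^*+\gamma_*(I-\Pi)f^*=M\vartheta(\hat\Sigma)$ by construction, so
$$r^*+\mathcal K_0f^*+\gamma_*\Pi f^*-\sigma_*\Pi g=M\big(\vartheta(\Sigma)-\vartheta(\hat\Sigma)\big)+\sigma_*(I-\Pi)g.$$
The right side has $|\cdot|_n$ norm at most $C\varepsilon$, because $\mathbb E[\mathsf g_t\mathsf f_{<t}]=0$. Likewise, $|\Pi f^*|_n$ and $\langle g,\Pi f^*\rangle_n$ are within $C\varepsilon$ of $\kappa_*$ and $\mathbb E[\mathsf g_t\mathsf f_t]$. So (13) follows from (4).

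### C.2 The solution is non-degenerate

Under $\nu_Y$, Lemma A.3(a) puts stage $t$ in the setting of Appendix B.

**Lemma C.1.** *If $c_0$ is small enough, there is $K_1\le C$ such that, for every good $Y$,*
$$\nu_Y\big((\hat u,\hat\phi)\notin\mathcal D\big)\le2\,\mathbb P_g(\varepsilon>c_0)+Ce^{-cn}.$$

*Proof.* With probability at least $1-Ce^{-cn}$, we have $\|Z\|\le C\sqrt n$. By (7) and (A1), the solution then satisfies $|f|_n,|\hat u|_n\le C_1$. It remains to bound $\bar\sigma=\|Z^\top\hat\phi\|/n$ from below. For a small constant $\epsilon_1$, consider the compact set
$$\mathcal C=\{\Pi f:(r,f)\in\mathcal M,\ |f|_n\le C_1,\ |r+\mathcal K_0f|_n\le\epsilon_1\}.$$
If $\hat\phi\notin\mathcal C$, then $\epsilon_1<|\hat u|_n\le\|Z\|\bar\sigma/\sqrt n\le C\bar\sigma$, as required.

Suppose now that $\varepsilon\le c_0$, and let $\phi=\Pi f\in\mathcal C$. Monotonicity and $\mathcal K_0\succeq0$ give
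$$\big\langle(r+\mathcal K_0f)-(r^*+\mathcal K_0f^*),\ f-f^*\big\rangle_n\ge0.$$
Insert (13) for the reference pair, and use Cauchy–Schwarz. For $\epsilon_1$ and $c_0$ small, this yields
$$\sqrt\delta\,|\phi|_n-\langle g,\phi\rangle_n\ge\sigma_*-C(\epsilon_1+c_0)\ge\sigma_*/2 .$$
For $g'\sim\mathcal N(0,I_q)$, we have $\|g'\|/\sqrt n\ge\sqrt\delta-\sigma_*/(8C_1)$ with probability at least $1-Ce^{-cn}$. By Gordon's inequality, $\min_{\mathcal C}\|Z^\top\phi\|\ge n\sigma_*/4$, except with probability $2\mathbb P_g(\varepsilon>c_0)+Ce^{-cn}$. On this event, $\hat\phi\in\mathcal C$ implies $\bar\sigma\ge\sigma_*/4$. ∎

### C.3 Only grid points near $\theta_*$ contribute

Fix this $K_1$, and take $g_S=\Pi g$ in Appendix B. By Lemma A.3(a), $(u^\theta,\phi^\theta)$ corresponds to the pair defined by
$$f^\theta\in\partial\ell(r^\theta),\qquad r^\theta+\mathcal K_0f^\theta+\gamma\Pi f^\theta=\sigma\Pi g.\tag{14}$$
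Call $\theta$ *active* if $Y$ is good and $(u^\theta,\phi^\theta)\in\mathcal D_\theta$.

**Lemma C.2.** *There is a constant $c_1\le c_0$ such that, if $\varepsilon\le c_1$, every active $\theta$ satisfies*
$$\|\theta-\theta_*\|+|r^\theta-r^*|_n+|f^\theta-f^*|_n\le C\varepsilon .$$
*For any value of $\varepsilon$, at most $Cn\min(\varepsilon,1)^2$ grid points are active.*

*Proof.* Let $\kappa,e$ be associated with $f^\theta$ as in (13), and $\kappa',e'$ with $f^*$. The numbers $\sigma,\kappa,\kappa'$ lie in $[c,C]$, and $|g|_n\le C$. Since $\theta$ is active,
$$\gamma\kappa=\sqrt\delta\,\sigma+O(n^{-1/2}),\qquad\bar\sigma=\sigma+O(n^{-1/2}).\tag{15}$$
Taking the inner product of (14) with $\Pi f^\theta$ gives $\sigma\kappa\langle g,e\rangle_n=\gamma\kappa^2-\bar\sigma^2$. So $(r^\theta,f^\theta,\sigma)$ also satisfies (13).

Let $\Delta=f^\theta-f^*$. By monotonicity and the first relation in (13),
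$$\langle\mathcal K_0\Delta,\Delta\rangle_n\le\big\langle(\sigma-\sigma_*)g-\sqrt\delta(\sigma e-\sigma_*e'),\ \kappa e-\kappa'e'\big\rangle_n+C\varepsilon|\Delta|_n .$$
Since $|e|_n=|e'|_n=1$,
$$\langle\sigma e-\sigma_*e',\kappa e-\kappa'e'\rangle_n=(\sigma-\sigma_*)(\kappa-\kappa')+\tfrac12(\sigma\kappa'+\sigma_*\kappa)|e-e'|_n^2 .$$
The second relation in (13) gives $\sqrt\delta(\kappa-\kappa')-\langle g,\kappa e-\kappa'e'\rangle_n=\sigma-\sigma_*+O(\varepsilon)$. Combining these three facts,
$$\mathcal X^2:=\langle\mathcal K_0\Delta,\Delta\rangle_n+(\sigma-\sigma_*)^2+|e-e'|_n^2\le C\varepsilon\big(|\Delta|_n+\mathcal X\big).$$

For $c_1$ small, the second relation in (13) also shows that $\sqrt\delta-\langle g,e\rangle_n\ge c$, and likewise for $e'$. Solving it for $\kappa$ and $\kappa'$ gives $|\kappa-\kappa'|\le C(\mathcal X+\varepsilon)$. Hence $|\Pi\Delta|_n\le C(\mathcal X+\varepsilon)$, and (12) gives $|\Delta|_n\le C(\mathcal X+\varepsilon)$. It follows that $\mathcal X+|\Delta|_n\le C\varepsilon$. The bounds on $r^\theta-r^*$ and $\gamma-\gamma_*$ then follow from (13) and (15).

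For the count, note that active points lie in $[c,C]^2$, where the grid has spacing of order $n^{-1/2}\le\varepsilon$. ∎

## D Distribution of the records

The following finite-dimensional estimate, in the spirit of Ramer (1974), turns a bound on distances into a bound on probabilities of arbitrary Borel sets.

**Lemma D.1.** *Let $D:\mathbb R^m\to\mathbb R^m$ be $\frac12$-Lipschitz, with $\|\nabla D\|_F\le s$ almost everywhere. For standard Gaussian $g$ and Borel $E$,*
$$\mathbb P\big(g+D(g)\in E,\ \|D(g)\|\le s\big)\le e^{2s^2}\,\mathbb P(g\in E)^{1/2}.$$

*Proof.* The maps $\mathrm{id}\pm D$ are bijections, with Jacobian determinants $J_\pm>0$. We have
$$\log(J_+J_-)=-\sum_{j\ge1}\frac1j\,\mathrm{tr}\big[(\nabla D)^{2j}\big]\ge-\frac43s^2,\qquad\varphi(g)^2=\varphi(g+D)\,\varphi(g-D)\,e^{\|D\|^2}.$$
On $\{\|D\|\le s\}$, it follows that $\varphi(g)\le e^{2s^2}\sqrt{\varphi(g+D)J_+}\,\sqrt{\varphi(g-D)J_-}$. Integrate over the event, apply Cauchy–Schwarz, and change variables in each factor. ∎

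For measures $P,P'$ of mass at most $C$, write $P\lhd P'$ if
$$P(E)\le CP'(E)^c+Ce^{-cn}\quad\text{for all Borel }E,$$
where $c\le1$. This relation is transitive. Integrating over level sets and using Jensen's inequality gives
$$\int h\,dP\le C\Big(\int h\,dP'\Big)^c+Ce^{-cn}\qquad(0\le h\le1).\tag{16}$$
So the relation is preserved when the same measurable map or Markov kernel is applied to both sides.

Call a measure $\rho$ on $n$-tuples *$\mu$-dominated* if, for some $\tau\ge c$, its marginal on every set $I$ of at most $\tau n$ indices satisfies $\rho_I\lhd\mu^{\otimes I}$. In that case, if $\mathbb E_\mu e^{|\Psi|/C}\le2$, then for every $I\subset[n]$,
$$\rho\Big(\Big|\sum_{i\in I}\big(\Psi(\zeta_i)-\mathbb E_\mu\Psi\big)\Big|>s\sqrt n\Big)\le Ce^{-cs^2}\qquad(0\le s\le\sqrt n).\tag{17}$$
To see this, split $I$ into at most $C$ blocks of size at most $\tau n$, and apply Bernstein's inequality under the product measure on each block.

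**Proposition D.2.** *Let $Y_t$ be the true history of depth $t$. For each $0\le t\le T$, there is a measure $\rho_t$ of mass at most $C$ on admissible histories of depth $t$ such that:*

*(a) $\mathrm{Law}(Y_t,\mathcal K)\lhd\rho_t(dY)\,\nu_Y(d\mathcal K)$;*

*(b) $\rho_t$ is $\mu_t$-dominated.*

*Proof.* For $t=0$, take $\rho_0=\mu_0^{\otimes n}$; both statements hold with equality. Assume the claim at depth $t-1$.

**Step 1: construction.** Let $\bar\rho=\rho_{t-1}\otimes\mathcal N(0,I_n)$, a measure on pairs $(Y,g)$. Let $Y^\theta=(Y,r^\theta,f^\theta)$, and define
$$\rho_t(E)=\sum_\theta\bar\rho\big(\theta\text{ is active},\ Y^\theta\in E\big).$$
By Lemma A.3(b), $\rho_t$ is carried by admissible histories.

The measure $\bar\rho$ is $(\mu_{t-1}\otimes\mathcal N(0,1))$-dominated. Each entry of $\hat\Sigma$ is the average of a fixed function of $(\zeta_i,g_i)$, which is sub-exponential by Lemma A.2. So (17) gives
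$$\bar\rho(\sqrt n\,\varepsilon>s)\le Ce^{-cs^2}\qquad(0\le s\le\sqrt n).\tag{18}$$
Integrating the count in Lemma C.2 against this tail bound gives
$$\sum_\theta\bar\rho\big(\theta\text{ is active},\ \sqrt n\,\varepsilon>s\big)\le Ce^{-cs^2}\qquad(0\le s\le\sqrt n).\tag{19}$$
The case $s=0$ shows that $\rho_t$ has mass at most $C$.

**Step 2: proof of (a).** Let $P'$ be the image of $\rho_{t-1}(dY)\nu_Y(d\mathcal K)$ under the map that appends the solution of (6) to $Y$. By induction, $\mathrm{Law}(Y_t,\mathcal K)\lhd P'$.

By (18) and Lemma C.1, the event that $Y$ is not good or $(\hat u,\hat\phi)\notin\mathcal D$ has measure at most $Ce^{-cn}$. For each good $Y$, apply Lemma B.1. By Lemma A.3(b), if $\mathcal W$ has law $\nu_{u^\theta,\phi^\theta}$, then $\mathcal K_0+\mathcal W$ has law $\nu_{Y^\theta}$. Therefore
$$P'(E)\le Ce^{-cn}+C\int\nu_{Y'}(E_{Y'})^{1/2}\,\rho_t(dY').$$
Cauchy–Schwarz and transitivity give (a).

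**Step 3: proof of (b).** Let $\epsilon_2$ and $c_2\le c_1$ be small constants, chosen below. Take $\tau$ small in terms of $\epsilon_2$, and no larger than its value at depth $t-1$. Let $|I|\le\tau n$. By (17), $\|M_I\|_F\le\epsilon_2\sqrt n$ outside a set of $\rho_{t-1}$-measure $Ce^{-cn}$. At most $Cn$ grid points can be active, so this set contributes at most $Ce^{-cn}$ to $\rho_t$, after decreasing $c$.

Let $E$ be an event about the records in $I$, and let $1\le s\le c_2\sqrt n$. By (19), we may restrict to $\sqrt n\,\varepsilon\le s$, at a cost of $Ce^{-cs^2}$. By Lemma C.2, only the at most $Cs^2$ grid points with $\|\theta-\theta_*\|\le Cs/\sqrt n$ then contribute.

Fix such a $\theta$, and a good $Y$ with $\|M_I\|_F\le\epsilon_2\sqrt n$. Define
$$D(g)=\big[(r^\theta-r^*)+\gamma_*(f^\theta-f^*)\big]/\sigma_* .$$
Comparing with (11), we see that *$(r^\theta,f^\theta)$ is exactly the reference pair for the input $g+D(g)$*. If $\theta$ is active and $\sqrt n\,\varepsilon\le s$, Lemma C.2 gives $\|D(g)\|\le Cs$.

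We next bound $\nabla D$. By (12), (14) and monotonicity, $g\mapsto f^\theta$ is $C$-Lipschitz on all of $\mathbb R^n$. Subtracting (11) from (14) gives
$$\sigma_*D(g)=(\sigma-\sigma_*)g+(\gamma_*-\gamma)f^\theta+M\big(\omega(g)-\vartheta(\Sigma)\big),$$
where $M\omega(g)=-\mathcal K_0f^\theta+(I-\Pi)(\gamma f^\theta-\sigma g)$. The explicit formulas for $\mathcal K_0$ and $I-\Pi$ give a choice of $\omega$ that is $C/\sqrt n$-Lipschitz.

The first two terms are $Cs/\sqrt n$-Lipschitz, so their derivative has Frobenius norm at most $Cs$. The third term, restricted to the rows in $I$, is $C\epsilon_2$-Lipschitz, and its derivative has rank at most $k+2T$. Choose $c_2$ and $\epsilon_2$ small. Then, for each fixed $g_{I^c}$, the map $g_I\mapsto D_I(g)$ is $\frac12$-Lipschitz, and its derivative has Frobenius norm at most $Cs$.

Let $h(Y_I)=\mathbb P_g\big((Y,r^*,f^*)_I\in E\big)$. It depends only on $Y_I$, and $\int h\,d\mu_{t-1}^{\otimes I}=\mu_t^{\otimes I}(E)$. Lemma D.1, applied conditionally on $g_{I^c}$, gives
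$$\mathbb P_g\big(\theta\text{ is active},\ \sqrt n\,\varepsilon\le s,\ Y^\theta_I\in E\big)\le e^{Cs^2}h(Y_I)^{1/2}.$$
Integrate over $Y$, using (16) and the induction hypothesis, and sum over $\theta$. This gives
$$\rho_t(E)\le Ce^{Cs^2}x+Ce^{-cs^2},\qquad\text{where }x=\mu_t^{\otimes I}(E)^c+e^{-cn}.$$
Take $s^2=c_3\log(1/x)$, with $c_3$ so small that $s\le c_2\sqrt n$ and $e^{Cs^2}\le x^{-1/2}$. Then $\rho_t(E)\le Cx^c$. If this choice gives $s^2<1$, then $x\ge c$ and the same bound is trivial. This proves (b). ∎

## E Proof of Theorem 2.2

**Part (iv).** Proposition D.2 gives $\mathrm{Law}(Y_T)\lhd\rho_T$, and $\rho_T$ is $\mu$-dominated. By transitivity, $\mathrm{Law}(Y_T)$ is $\mu$-dominated.

**Part (iii).** We may assume $m\le cn$. Form $j=\lfloor cn/m\rfloor$ disjoint groups of $m$ records. Let $\hat p$ be the fraction of groups that lie in a given Borel set $E$. By exchangeability, $\mathbb E\hat p=\mathbb P((\zeta_1,\dots,\zeta_m)\in E)$. By (iv) and Hoeffding's inequality,
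$$\mathbb P\big(|\hat p-\mu^{\otimes m}(E)|>x\big)\le Ce^{-cjx^2}+Ce^{-cn}.$$
Integrating over $x\in[0,1]$ gives $|\mathbb E\hat p-\mu^{\otimes m}(E)|\le C\sqrt{m/n}$.

**Part (ii).** The first claim is (17). Let $\hat r_i,\hat f_i\in\mathbb R^T$ collect the values for sample $i$. By (1),
$$\hat B=-\frac1n\sum_ia(\xi_i)\hat f_i^\top,\qquad\hat B^\top\hat B+\hat Q=-\frac1n\sum_i\hat r_i\hat f_i^\top .$$
These functions of a record are sub-exponential under $\mu$, by Lemma A.2. The second claim follows from the first and (3).

**Part (i).** Let $P_{B,Q}$ be the law of $(B^\top a+\mathsf h,\xi)$, so that $\mathcal E_{\rm gen}=\int L\,dP_{\hat B,\hat Q}$. Suppose that $\Delta:=\|\hat B-B\|+\|\hat Q-Q\|\le c$. Since $Q\succeq I/K$, the Gaussian formula for relative entropy gives $\mathrm{KL}(P_{\hat B,\hat Q}\,\|\,P_{B,Q})\le C\Delta^2$. Relative entropy bounds the squared Hellinger distance, so Cauchy–Schwarz gives
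$$\Big|\mathcal E_{\rm gen}-\int L\,dP_{B,Q}\Big|\le C\Delta\Big(\int L^2\,d(P_{\hat B,\hat Q}+P_{B,Q})\Big)^{1/2}\le C\Delta .$$
Together with (ii), this proves the tail bound.

By (7) and (A1), each $\|\hat w_t\|$ is bounded by a polynomial in $\|\mathcal K\|$ and $\frac1n\sum_i\eta(\xi_i)^2$. Both have bounded moments of every order, so $\mathbb E\,\mathcal E_{\rm gen}^2\le C$. The event $\{\Delta>c\}$ therefore contributes at most $Ce^{-cn}$ to the $L_1$ error.

**Uniqueness.** Any two regular solutions satisfy the hypotheses with a common $K$. Keep the losses and the law of $\xi$ fixed, and let $n\to\infty$ with $d=\lceil\delta n\rceil$. By (iii) with $m=1$, the two solutions have the same law $\mu$. By (3) and uniqueness of the Cholesky factorization, $\mu$ determines $B$, $Q$ and $\Gamma$. ∎

## F Proofs of the remaining results

### F.1 Proof of Proposition 2.3

We use a convex program in a Hilbert space, as in Bellec and Koriyama (2023) and Celentano et al. (2025). On $L^2(\xi,\mathsf g_{\le t})$, let
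$$\mathcal L(\mathsf r)=\mathbb E\big[\ell_t(\mathsf r;\mathsf r_{<t},\xi)-\ell_t(0;\mathsf r_{<t},\xi)\big].$$
By (A1), this functional is finite, convex and continuous. Its subgradients are the measurable selections of $\partial\ell_t(\mathsf r;\mathsf r_{<t},\xi)$. Minimize
$$\mathcal L\big(\bar a^\top m+\sigma\mathsf g_t-\sqrt\delta\,\mathsf v\big)+\tfrac12\big(\|m\|^2+\sigma^2\big)$$
over $m\in\mathbb R^{k+t-1}$ and over the cone $\{(\sigma,\mathsf v):\mathsf v=\Pi_*\mathsf v,\ \|\mathsf v\|_{L^2}\le\sigma\}$. The objective is coercive on this closed convex set, so a minimizer exists. Let $\mathsf r$ be the argument of $\mathcal L$ at the minimizer.

The optimality conditions provide $\mathsf f\in\partial\ell_t(\mathsf r;\mathsf r_{<t},\xi)$ such that, with $\kappa=\|\Pi_*\mathsf f\|_{L^2}$,
$$m=-\mathbb E[\bar a\mathsf f],\qquad\sigma+\mathbb E[\mathsf g_t\mathsf f]\ge\sqrt\delta\,\kappa,\qquad\sigma\big(\sigma+\mathbb E[\mathsf g_t\mathsf f]\big)=\sqrt\delta\,\mathbb E[\mathsf v\,\Pi_*\mathsf f].$$
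Note that $\mathbb E[\mathsf g_t\mathsf f]=\mathbb E[\mathsf g_t\Pi_*\mathsf f]$.

*Case $\sigma>0$.* The last equation forces $\kappa>0$. Cauchy–Schwarz then forces $\mathsf v=\sigma\Pi_*\mathsf f/\kappa$, and equality in the middle condition. This is (4), so the solution extends to stage $t$.

*Case $\sigma=0$.* Now $\mathsf r$ is a linear form in $(a,\mathsf r_{<t})$. Outside the event $\{\mathsf r\in\mathcal Z\}$, the variable $\Pi_*\mathsf f$ does not depend on $\mathsf g_t$. Hence
$$\sqrt\delta\,\kappa\le\mathbb E\big[\mathsf g_t\,\Pi_*\mathsf f\,\mathbf 1\{\mathsf r\in\mathcal Z\}\big]\le\kappa\,\mathbb P(\mathsf r\in\mathcal Z)^{1/2}.$$
We claim that $\mathbb P(\mathsf r\in\mathcal Z)<\delta$. If the linear form involves only $a$, this probability is zero. Otherwise, let $\mathsf r_s$ be the last variable it involves. Given $(\xi,\mathsf g_{<s})$, the event confines $\mathsf r_s$ to a countable set. The proximal map has zero derivative almost everywhere on the preimage of that set. By (5), the probability is at most $\delta-\Gamma_{ss}$.

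Thus $\kappa=0$, so $\mathsf f=\omega^\top\mathsf f_{<t}$ for some $\omega$. Then $\mathsf r=-\bar a^\top\mathbb E[\bar a\mathsf f]=\omega^\top\mathsf r_{<t}$, and
$$\omega^\top\mathsf f_{<t}\in\partial\ell_t(\omega^\top\mathsf r_{<t};\mathsf r_{<t},\xi)\quad\text{almost surely.}\tag{20}$$
Apply Theorem 2.2(iv) to the first $t-1$ stages with $m=1$, and take a union bound. With probability at least $1-Ce^{-cn}$, all $n$ true records satisfy (20). In that case $\sum_s\omega_s\hat w_s$ satisfies (1), so it equals $\hat w_t$. ∎

### F.2 Proof of Corollary 3.1

We argue by induction on $t$. Let $\mathcal A=\{s_t>s_{t-1}\}$, an event of probability at least $1/K$. On $\mathcal A$, we have $\mathsf f_{<t}=0$, so $\mathsf r_{<t}$ coincides there with a centered Gaussian vector. Relation (20) would force $\tilde\ell_t'(\omega^\top\mathsf r_{<t},y)=0$ on $\mathcal A$. This is impossible for the logistic loss, and has probability zero for the square loss. So a regular extension exists.

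Since $\ell_t''\le K$, we have $0\le1-\mathrm{prox}'\le K\gamma$. By (5), $\delta/(1+K)\le\gamma\le\delta$. Moreover $\Pi_*\mathsf f_t=\mathsf f_t$ on $\mathcal A$, so $\kappa^2\ge\mathbb E[\mathsf f_t^2\mathbf 1_{\mathcal A}]$. This is at least $c$ for both losses:

- For the logistic loss, $|\mathsf f_t|\ge ce^{-|\mathsf r_t|}$, and $\mathbb E\mathsf r_t^2\le C$ by Lemma A.2.
- For the square loss, $\mathsf f_t=(b_ta+\mathsf h_t-y)/(\lambda_t+\gamma)$ on $\mathcal A$. A centered Gaussian variable of any variance lies within $\epsilon\le\frac12$ of $\{\pm1\}$ with probability at most $C\epsilon$.

Hence $H_{tt}=\gamma\kappa/\sqrt\delta\ge c$. The matrix $H$ is triangular and bounded, so $Q\succeq cI$. Now apply Theorem 2.2(i) and (ii), with a larger $K$. ∎

### F.3 Proof of Theorem 3.2

The first-stage parameters do not depend on $\pi$. Fix second-stage parameters as well. On $\{s_1=1\}$, the solution of (2) does not involve $\pi$. On $\{s_1=0\}$, it is
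$$\mathsf f_1=0,\quad\mathsf r_1=b_1a+H_{11}\mathsf g_1,\quad\mathsf f_2=\pi(\mathsf r_1)\,\frac{b_2a+\mathsf h_2-y}{\lambda_2+\Gamma_{22}},\quad\mathsf r_2=b_2a+\mathsf h_2-\Gamma_{22}\mathsf f_2 .$$
From now on, expectations are conditional on $s_1=0$. The budget and the system (3) depend on $\pi$ only through $\mathbb E[\pi(\mathsf r_1)\,\mathsf z\mathsf z^\top]$, where $\mathsf z=(a,\mathsf r_1,\mathsf g_2,y)$.

Given $\mathsf r_1$, the variable $a$ is a positive multiple of $\omega\mathsf r_1+\mathsf n$, where $\omega$ is a scalar and $\mathsf n\sim\mathcal N(0,1)$. Put $x=\omega\mathsf r_1$, or $x=\mathsf r_1$ if $\omega=0$. Let $G(x)=\mathbb E|x+\mathsf n|$. Then $G''=2\varphi$ and $x\,\mathbb E\,\mathrm{sign}(x+\mathsf n)=G(x)-2\varphi(x)$. So every entry of $\mathbb E[\mathsf z\mathsf z^\top\mid\mathsf r_1]$ is a linear combination of the first four of the functions
$$1,\quad x^2,\quad G(x),\quad\varphi(x),\quad x^2\varphi(x).$$

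We now use a classical moment argument (Karlin and Studden, 1966). Map each Borel function $\pi:\mathbb R\to[0,1]$ to the expectations of $\pi(\mathsf r_1)$ times these five functions. The range is convex, and it is compact by weak-$*$ compactness. Given $\pi$, take the point of the range with the same first four coordinates and the largest fifth coordinate. It is a boundary point. So it comes from a function $\pi'$ that maximizes $\mathbb E[\pi'(\mathsf r_1)\mathcal H(x)]$, for some nontrivial combination $\mathcal H$ of the five functions.

The function $\mathcal H$ is even, and $\mathcal H'''/\varphi$ is a polynomial. The last three functions contribute to it with degrees $1$, $3$ and $5$. If any of them is present, the polynomial is nonzero, and by Rolle's theorem $\mathcal H$ has at most eight real zeros. Otherwise $\mathcal H$ is a nonzero polynomial of degree at most two. In both cases $\mathcal H$ has at most four positive zeros, and $\pi'=\mathbf 1\{\mathcal H>0\}$ almost everywhere. For $\pi\in\mathcal P$, this policy lies in $\mathcal P_4$ and has the same system (3). This proves the first claim.

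Finally, take a sequence in $\mathcal P$ along which the limiting error in Corollary 3.1 tends to its infimum. The four moments lie in a compact set. By Corollary 3.1 and Lemma A.2, so do the solutions $(B,Q,\Gamma)$, with $Q\succeq cI$ and $\Gamma_{tt}\ge c$. Pass to a convergent subsequence. By the argument above, the limiting moments are those of some $\pi^\star\in\mathcal P_4$.

The system (3) is continuous in the moments and the second-stage parameters. So the limiting parameters form the regular solution for $\pi^\star$. The limiting error is continuous in these parameters, so $\pi^\star$ attains the infimum. The $L_1$ bound of Corollary 3.1 is uniform over $\mathcal P$, which gives the second claim. ∎
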